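# A reversed Earnshaw inequality for a charged core in a globally electroneutral cell

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic model of voltage in a cellular microdomain places a fixed charge at the centre of a compartment filled with ions. We ask whether the charge would stay there if it were free to move. In the nonlinear steady-state Poisson–Nernst–Planck model, we study the free energy $F$ as a function of the position of a rigid core of non-zero total charge, in a smooth cell with uncharged boundary, in any dimension $d\ge2$. We prove that $\Delta F>0$, the reverse of Earnshaw's inequality, in three situations: the cell is convex and insulated; the cell has any shape and the exterior has the permittivity of the solvent; the cell is a ball and the exterior permittivity is at most that of the solvent. The shape of the core, the size of its charge and the ionic composition are arbitrary. In the third situation it follows that a uniformly charged ball is pushed towards the centre from every other position, and the permittivity threshold is sharp. We express the stiffness at the centre through the square of the net charge density at the membrane. Finally, for insulated cells and cores carrying surface charges of both signs, we show that convexity is necessary and that the centre of a spherical cell can be a saddle point.

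## 1 Introduction

Much of the negative charge in a neuronal microdomain is carried by macromolecules, while the compensating cations are small and mobile. The compartment can then be neutral as a whole without being neutral at each point. Tricot, Sokolov and Holcman [1] modelled this by two concentric balls, the inner one holding the fixed charge, and computed the voltage between them. They suggested extending the computation to non-concentric positions. This raises a mechanical question: *does global electroneutrality make the concentric position stable, however large the charge, and what survives for other shapes?*

Classical electrostatics suggests instability. By Earnshaw's theorem [2], the energy of a rigid charged body in the field of other fixed charges is harmonic in its position. If the bodies also contain mobile charges in thermal equilibrium, then $\Delta F\le0$, provided that the bodies do not touch [3]. Stability is known to be possible in a medium more polarizable than the body [4], in nonlinear dielectrics [5], and for a charge in a frozen uniform background, as in Thomson's atom. A core immersed in its own counterions resembles the last example. However, its background is not frozen: the ions follow the core and condense on it.

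For the nonlinear Poisson–Boltzmann equation, the closest work is that of von Grünberg and Belloni [6], who computed numerically the free energy and the force for a sphere displaced in a spherical cell. For two nested charged spheres with a linear screened interaction, there is a closed formula [7]. The theorems on the sign of the nonlinear force by Neu [8] and by Sader and Chan [9] concern two bodies separated by a plane of symmetry, and no such plane separates a core from its membrane. We are not aware of a proof of centring for the nonlinear problem, or of a sign rule for $\Delta F$ in this setting.

We obtain both from an exact identity for $\Delta F$. Section 2 describes the model. Section 3 proves the reversed inequality (Theorem 1), in which equality holds exactly when the electrolyte is *locally* electroneutral. Section 4 treats the two balls of [1] (Theorem 2). Section 5 shows what fails for non-convex cells and patterned cores (Theorem 3), and Table 1 collects the results. The longer computations are in the appendices.

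## 2 Model of a mobile core under global electroneutrality

### 2.1 The steady-state equations

The *cell* $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded smooth domain with connected boundary $\Sigma$. We write $\nu$ for the outer normal, $\mathrm{II}$ for the second fundamental form (non-negative for a convex cell), $H$ for its trace, and $\langle\cdot,\cdot\rangle$ for the product in $L^2(\Sigma)$.

The *core* $K$ is the closure of a bounded smooth open set and has connected complement. It is impenetrable to ions. A position $y$ is admissible if $K+y\subset\Omega$. In the frame of the core, the electrolyte fills the connected domain $D_y=(\Omega-y)\setminus K$.

Relative to the solvent, the core has permittivity $\varepsilon\ge0$ and the exterior of the cell has permittivity $\gamma\ge0$. The fixed charge $\mu$ consists of a smooth density on $\Sigma_0=\partial K$ and, if $\varepsilon>0$, a smooth density in $K$. It may take both signs. There are finitely many ionic species, at least one, with valences $z_j\ne0$ and amounts $m_j>0$. Global electroneutrality reads
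$$\mu(K)+\sum_j z_jm_j=0.\tag{1}$$

At steady state the concentrations are $c_j=e^{b_j-z_ju}$, where $u$ is the normalized potential and the constants $b_j$ are fixed by $\int_{D_y}c_j=m_j$. We set
$$\rho(u)=\sum_jz_jc_j,\qquad \kappa^2(u)=\sum_jz_j^2c_j=-\rho'(u)>0 .$$

There are no charges on or outside $\Sigma$. For a function $g$ on $\Sigma$, let $\hat g$ be its harmonic extension to the exterior with $\hat g=\text{const}+O(|x|^{1-d})$, and put $\Lambda g=-\partial_\nu\hat g$. The operator $\Lambda$ is symmetric and non-negative, and $\Lambda1=0$. The potential solves
$$-\Delta u=\rho(u)\ \text{ in }D_y,\qquad \partial_\nu u=-\gamma\Lambda u\ \text{ on the membrane},\tag{2}$$
with Poisson's equation in $K$ and the usual transmission conditions on $\Sigma_0$. When $\varepsilon=0$, these reduce to prescribing the flux on $\Sigma_0$. When $\gamma=0$, we call the cell *insulated*.

In [1], $\Omega$ is the unit ball, $K$ is the concentric ball of radius $a$, and $z_\pm=\pm1$. The amounts are $m_\pm=S_d\lambda_dn^\pm$. Here $S_d$ is the area of the unit sphere, $\lambda_d$ is the coupling constant, $n^\pm$ are the numbers of ions, and $N=n^+-n^-$ is the number of fixed charges. With $u(1)=0$, the concentrations are $c_+=J_\lambda e^{-u}$ and $c_-=I_\lambda e^{u}$. The concentric solution in the electrolyte does not depend on $\varepsilon$ or $\gamma$. The eccentric one does, so we keep both parameters.

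### 2.2 The free energy and its second derivative

For $\Phi=(\phi,(\beta_j))$, put $P_\Phi=\frac12|\nabla\phi|^2+\sum_je^{\beta_j-z_j\phi}$ and
$$E(y,\Phi)=\int_{D_y}P_\Phi+\frac\gamma2\big\langle\phi(\cdot-y),\Lambda\phi(\cdot-y)\big\rangle+\frac\varepsilon2\int_K|\nabla\phi|^2-\int\phi\,d\mu-\sum_jm_j\beta_j .\tag{3}$$
This functional is convex in $\Phi$, and its critical points are the steady states $U=(u,(b_j))$. By (1), it is invariant under $(\phi,\beta_j)\mapsto(\phi+t,\beta_j+z_jt)$.

We recall the standard existence theory. For $\phi$ of mean zero, minimizing in $\beta_j$ and applying Jensen's and Poincaré's inequalities shows that $E$ is coercive. There is thus a minimizer, unique up to the above invariance. It is bounded by Stampacchia's truncation, since $\rho$ is decreasing. By elliptic regularity it is smooth up to each side of the interfaces.

The free energy is $F(y)=-\min_\Phi E(y,\Phi)$. Testing the equations with $u$ shows that $F$ is the electrostatic energy plus $\sum_j\int c_j(\ln c_j-1)$. The force on the core is $-\nabla F$.

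To study a given position, we translate $\Omega$ so that it becomes $y=0$, and write $D=D_0$ and $P=P_U$. The second variation of $E$ in the direction $\Psi=(\psi,(\beta_j))$ is
$$Q(\Psi)=\int_D\Big(|\nabla\psi|^2+\sum_jc_j(\beta_j-z_j\psi)^2\Big)+\varepsilon\int_K|\nabla\psi|^2+\gamma\langle\psi,\Lambda\psi\rangle .$$
It is coercive modulo the invariance. We pull the problem back to $D$ by a map which is the identity near $K$ and a translation near $\Sigma$. The implicit function theorem then shows that $U$, suitably normalized, and $F$ are smooth in $y$.

We denote by $U_e$ the derivative of $U$ with respect to $y$ in the direction $e$. Spatial derivatives of $u$ on $\Sigma$ are always taken from the inside.

**Lemma 1.** *We have $\partial_e^2F(0)=Q(U_e)-T(e)$, where*
$$T(e)=\int_\Sigma(e\cdot\nu)\,\partial_eP+\gamma\langle\partial_eu,\Lambda\partial_eu\rangle+\gamma\langle\partial_e^2u,\Lambda u\rangle .\tag{4}$$
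*Moreover, $Q(U_e,\Psi)=\ell_e(\Psi)$ for all test functions $\Psi$, where*
$$\ell_e(\Psi)=\int_\Sigma(e\cdot\nu)\Big(\nabla u\cdot\nabla\psi+\sum_jc_j(\beta_j-z_j\psi)\Big)+\gamma\langle\partial_e\psi,\Lambda u\rangle+\gamma\langle\psi,\Lambda\partial_eu\rangle .\tag{5}$$

*Proof.* Let $U(t)$ be the steady state for $y=te$. Extend it across the membrane, smoothly in $x$ and $t$; this extension is not the exterior potential. Only the first two terms of (3) depend explicitly on $t$, and
$$\frac{d}{dt}\int_{D_{te}}f=-\int_\Sigma(e\cdot\nu)f(x-te)\,dS_x .$$
Hence $E_{tt}=T(e)$ and $E_{t\Phi}=-\ell_e$ at $t=0$, $\Phi=U$. Differentiating $E_\Phi(te,U(t))=0$ gives $Q(U_e,\cdot)=\ell_e$. Differentiating $\frac d{dt}F(te)=-E_t(te,U(t))$ gives $\partial_e^2F=-T(e)+\ell_e(U_e)$. ∎

## 3 Laplacian of the free energy in a general cell

**Theorem 1.** *Assume one of the following:*

1. *$\gamma=0$ and $\Omega$ is convex;*
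2. *$\gamma=1$;*
3. *$0\le\gamma\le1$ and $\Omega$ is a ball.*

*Then, for every core and every electrolyte as in section 2.1, $\Delta F(y)\ge0$ at all admissible positions. Equality holds at $y$ if and only if $\rho\equiv0$ in $D_y$. In particular, $\Delta F>0$ everywhere if $\mu(K)\ne0$.*

Suppose that $\mu(K)\neq0$. Then $F$ has no local maximum. If moreover $\Omega$, $K$ and $\mu$ are invariant under an irreducible subgroup of $O(d)$, such as the group of the cube, then $\nabla F(0)=0$ and $D^2F(0)$ is a multiple of the identity. The symmetric position is then a non-degenerate minimum. The same use of symmetry appears in [5].

The rest of this section proves the theorem.

### 3.1 An exact identity

For functions $g,f$ on $\Sigma$, define
$$\mathcal B(g,f)=\int_\Sigma\Big(\mathrm{II}(\nabla_\Sigma g,\nabla_\Sigma g)+Hf^2+2f\Delta_\Sigma g\Big).$$
If $v$ is smooth up to $\Sigma$ on either side, then on $\Sigma$
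$$\Delta v=v_{\nu\nu}+Hv_\nu+\Delta_\Sigma v,\qquad D^2v(\nabla v,\nu)=v_\nu v_{\nu\nu}+\nabla_\Sigma v\cdot\nabla_\Sigma v_\nu-\mathrm{II}(\nabla_\Sigma v,\nabla_\Sigma v).$$
An integration by parts gives the boundary term of Reilly's formula [10]:
$$\int_\Sigma\big(v_\nu\Delta v-D^2v(\nabla v,\nu)\big)=\mathcal B(v,v_\nu).\tag{6}$$

We now sum (4) over an orthonormal basis $e_1,\dots,e_d$. We have $\partial_\nu P=D^2u(\nabla u,\nu)-\rho u_\nu$, while (2) gives $\gamma\langle\Delta u,\Lambda u\rangle=\int_\Sigma\rho u_\nu$. The two terms containing $\rho$ cancel, and (6) yields
$$\sum_iT(e_i)=\int_\Sigma u_\nu\Delta u-\mathcal B(u,u_\nu)+\gamma\sum_i\langle\partial_iu,\Lambda\partial_iu\rangle .$$
By (2) and Green's formula in the exterior,
$$\int_\Sigma u_\nu\Delta u=\gamma\langle\rho(u),\Lambda u\rangle=-\gamma\int_{\mathbb R^d\setminus\Omega}\kappa^2(\hat u)|\nabla\hat u|^2 .$$
Lemma 1 therefore gives, for every cell and every $\gamma\ge0$,
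$$\Delta F=\sum_iQ(U_{e_i})+\gamma\int_{\mathbb R^d\setminus\Omega}\kappa^2(\hat u)|\nabla\hat u|^2+\mathcal R_\gamma(u|_\Sigma),\tag{7}$$
where
$$\mathcal R_\gamma(g)=\mathcal B(g,-\gamma\Lambda g)-\gamma\sum_i\langle w_i,\Lambda w_i\rangle,\qquad w=\nabla_\Sigma g-\gamma(\Lambda g)\nu .\tag{8}$$

The first two terms of (7) are non-negative. The quadratic form $\mathcal R_\gamma$ depends only on $\Sigma$ and $\gamma$. Its sign is thus a linear question, in which the ions and the core play no part.

### 3.2 Sign of the boundary form

#### 3.2.1 Case $\gamma=0$

Here $\mathcal R_0(g)=\int_\Sigma\mathrm{II}(\nabla_\Sigma g,\nabla_\Sigma g)$, which is non-negative for a convex cell. Summing over the coordinate directions to produce this term is the device of Casten and Holland [11] and Matano [12]. They used it to exclude stable patterns for scalar reaction–diffusion equations in convex domains.

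#### 3.2.2 Case $\gamma=1$

Now $w=\nabla\hat g$ on $\Sigma$. Each $\partial_i\hat g$ is harmonic and $O(|x|^{-d})$, so $\Lambda w_i=-\partial_\nu\partial_i\hat g$. Applying (6) to $\hat g$ gives
$$\sum_i\langle w_i,\Lambda w_i\rangle=-\int_\Sigma D^2\hat g(\nabla\hat g,\nu)=\mathcal B(g,-\Lambda g).$$
Thus $\mathcal R_1\equiv0$, whatever the shape of the cell.

#### 3.2.3 Case of a ball, $0\le\gamma\le1$

By scaling, it suffices to consider the unit ball. Appendix 7.1 shows that $\mathcal R_\gamma(g)\ge(1-\gamma)\int_\Sigma|\nabla_\Sigma g|^2$.

### 3.3 Equality and local electroneutrality

Suppose that $\Delta F=0$, so that all terms of (7) vanish. If $\gamma>0$, then $\hat u$ is constant, and hence $\Lambda u=0$ and $\nabla u=0$ on $\Sigma$. Thus, whether or not $\gamma=0$, we have $u_\nu=0$ and the last two terms of (5) are absent. Also, $Q(U_{e_i})=0$ implies $\ell_{e_i}\equiv0$ by the Cauchy–Schwarz inequality.

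Take $\beta_j=0$ and smooth functions $\psi_i$ equal to $-\rho\,\nu_i$ on $\Sigma$. Since $\sum_i\nu_i\nabla_\Sigma\nu_i=0$,
$$0=\sum_i\ell_{e_i}(\psi_i,0)=\int_\Sigma\big(\kappa^2|\nabla_\Sigma u|^2+\rho^2\big).$$
So $u$ equals a constant $u_*$ on $\Sigma$, with $\rho(u_*)=0$. The function $v=u-u_*$ has zero Cauchy data on $\Sigma$ and satisfies $|\Delta v|\le C|v|$. Extending it by zero outside $\Omega$ and using unique continuation, we get $v\equiv0$. Hence $\rho\equiv0$ in $D$, and $\mu(K)=0$ by (1).

Conversely, if $\rho\equiv0$, then $u$ and the $c_j$ are constant in $D$. Then $T(e)=0$, and $\ell_e=0$ because $\int_\Sigma\nu=0$. This completes the proof of Theorem 1. ∎

## 4 Restoring force for two balls

Let $\Omega$ be the unit ball and $K$ the closed ball of radius $a<1$ about the origin. Let $\mu$ be radially symmetric with $\mu(K)\ne0$. Then $F$ depends only on $h=|y|\in[0,1-a)$.

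Let $u(r)$ be the concentric solution and $\rho_1=\rho(u(1))$. In the notation of [1], $\rho_1=J_\lambda-I_\lambda$. Let $\zeta$ be a non-zero solution of
$$\zeta''+\frac{d-1}r\zeta'=\Big(\frac{d-1}{r^2}+\kappa^2(u(r))\Big)\zeta,\qquad a\zeta'(a)=\varepsilon\zeta(a).\tag{9}$$
If $\zeta(a)=1$, then $r^{d-1}\zeta'$ and $\zeta$ increase. Hence $Z=\zeta'(1)/\zeta(1)$ is positive.

**Theorem 2.**

(a) *If $0\le\gamma\le1$, then $F'(h)>0$ for $0<h<1-a$. The centre is the only equilibrium, and the force points towards it from every other position.*

(b) *For every $\gamma\ge0$, we have $D^2F(0)=k\,\mathrm{Id}$ with*
$$k=\frac{S_d}{d}\,\frac{\rho_1^2}{Z+(d-1)\gamma}>0.\tag{10}$$

(c) *For every $\gamma>1$, there are a radius $a$ and a uniform volume charge, with $\varepsilon=1$ and counterions only, for which the centre is not a global minimum and eccentric equilibria exist.*

### 4.1 Direction of the force

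If $\gamma\le1$, Theorem 1 and the divergence theorem give
$$S_dh^{d-1}F'(h)=\int_{|y|<h}\Delta F\,dy>0,$$
which is (a). If $\gamma>1$, Appendix 7.2 gives a core and a distance $h$ with $F(h)<F(0)$. By (b), proved next, $F$ increases near $0$, so $F'$ vanishes somewhere in $(0,h)$. This is (c).

### 4.2 Stiffness at the centre

At the centre, $u$ is constant on $\Sigma$. Thus $\Lambda u$, $\nabla u$ and $\nabla P$ vanish there, and
$$T(e)=0,\qquad \ell_e(\Psi)=-\rho_1\int_\Sigma(e\cdot x)\,\psi .$$
Define
$$\psi_e=-\frac{\rho_1\,\zeta(r)}{\zeta'(1)+(d-1)\gamma\,\zeta(1)}\,\frac{e\cdot x}{r},$$
extended linearly to $K$. We have $\Lambda(e\cdot x)=(d-1)\,e\cdot x$, and $\int_Dc_j\psi_e=0$ by oddness. Integrating by parts and using (9), we find $Q((\psi_e,0),\cdot)=\ell_e$.

Hence $Q(U_e)=\ell_e(\psi_e,0)$, which for $|e|=1$ is the expression (10). If $\rho_1$ were zero, uniqueness for the radial differential equation would give $\rho\equiv0$, contradicting $\mu(K)\neq0$. This proves (b). ∎

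### 4.3 Explicit expressions

We return to the electrolyte of [1], with $N>0$, and write $I=I_\lambda$ and $J=J_\lambda$.

#### 4.3.1 Case $d=2$, $n^-=0$, $\varepsilon=0$

Here $(ru')'=-rJe^{-u}$. Direct substitution shows that $u'$ and $4r-r^2u'$ both solve the differential equation in (9). Put $q=\lambda_2N=au'(a)$. The first integral
$$\tfrac12(2-ru')^2-r^2Je^{-u}=2-J$$
gives $-a^2u''(a)=\frac12q^2-q+J$. Therefore $\zeta=4r-r^2u'+\alpha u'$ satisfies $\zeta'(a)=0$ when
$$\alpha=a^2\Big(1+\frac{4-2q}{q^2/2-q+J}\Big).$$
Since $\zeta(1)=4$ and $\zeta'(1)=4+(1-\alpha)J$, we obtain
$$k=\frac{4\pi J^2}{4(1+\gamma)+(1-\alpha)J}.\tag{11}$$

As $N\to\infty$, $\alpha$ tends to $a^2$ and $J$ tends to the finite value $J_{\lim}(a)$ found in [1]. The stiffness thus saturates, while the first integral gives $u(1)-u(a)=2\ln q+O(1)$.

#### 4.3.2 Case of a thin Debye layer

In any dimension, $\rho$ is positive and decreasing in $r$. It satisfies $\Delta\rho=(\kappa^2+u'^2)\rho$, with $\kappa^2=\sqrt{\rho^2+4IJ}\ge I+J$. Setting $\kappa_1=\sqrt{I+J}$, we get $\rho''\ge\kappa_1^2\rho$, and so $\rho(r)\ge\rho_1\cosh(\kappa_1(1-r))$. Since $\int_a^1\rho\,r^{d-1}dr=\lambda_dN$,
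$$\rho_1\le\frac{\lambda_dN\,\kappa_1}{a^{d-1}\sinh(\kappa_1(1-a))}.\tag{12}$$

## 5 Non-convex cells and patterned cores

In this section $\varepsilon=\gamma=0$, and there is one ionic species, of valence $1$. The total charge of the core is then negative, but its surface density is allowed to change sign.

**Theorem 3.**

(a) *If $\Omega$ is not convex, there is a core $K\subset\Omega$ with $\Delta F(0)<0$. Hence an insulated cell satisfies $\Delta F\ge0$ for all cores if and only if it is convex.*

(b) *Let $\Omega$ be the unit ball and $B$ a symmetric matrix of trace zero. There is a sequence of concentric ball cores, with surface densities invariant under $x\mapsto-x$, such that $\nabla F(0)=0$ and suitable positive multiples of $D^2F(0)$ converge to $B$.*

By (b), the centre can be a non-degenerate saddle with any number of unstable directions from $1$ to $d-1$. Theorem 1 excludes only the number $d$.

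### 5.1 A limiting Hessian

For $g\in C^\infty(\Sigma)$, set $P_g=\frac12|\nabla_\Sigma g|^2+e^{-g}$ and
$$M_g(e)=\int_\Sigma\Big((e\cdot\nu)^2\,\mathrm{II}(\nabla_\Sigma g,\nabla_\Sigma g)-(e\cdot\nu)\,e\cdot\nabla_\Sigma P_g\Big).$$
Normalize the potential so that the concentration is $e^{-u}$. Splitting $\partial_eP$ in (4) into its normal and tangential parts gives $-T(e)=M_{u|_\Sigma}(e)$. The difficulty is to make the positive term $Q(U_e)$ negligible. We do this by condensing ions on fine stripes, which hold the potential of the core almost fixed as it moves.

**Proposition 4.** *For every cell and every $g\in C^\infty(\Sigma)$, there is a sequence of cores such that $\partial_e^2F(0)\to M_g(e)$ for all $e$. If $\Omega$ is the unit ball and $g$ is even, the cores can be chosen to be concentric balls with even surface densities.*

The proof is in Appendix 7.3. We now deduce Theorem 3.

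### 5.2 Case of a non-convex cell

There are a point of $\Sigma$ and a tangent vector $\tau$ there with $\mathrm{II}(\tau,\tau)<0$. Near this point, the tangential projection $\tau_\Sigma$ of $\tau$ satisfies the same inequality. Let $\eta\not\equiv0$ be a cutoff supported in that neighbourhood, and take $g=p^{-1}\eta\sin(p\,\tau\cdot x)$. As $p\to\infty$,
$$\sum_iM_g(e_i)=\int_\Sigma\mathrm{II}(\nabla_\Sigma g,\nabla_\Sigma g)\longrightarrow\frac12\int_\Sigma\eta^2\,\mathrm{II}(\tau_\Sigma,\tau_\Sigma)<0 .$$
Fixing a large $p$ and applying Proposition 4 proves (a).

### 5.3 Case of a spherical cell

Take $g=t\,x\cdot Bx$ with $t>0$ small. Then $\nabla_\Sigma P_g=-2t\,(Bx-(x\cdot Bx)x)+O(t^2)$. Since $B$ has trace zero,
$$\int_\Sigma(e\cdot x)(e\cdot Bx)=\frac{S_d}d\,e\cdot Be,\qquad\int_\Sigma(e\cdot x)^2(x\cdot Bx)=\frac{2S_d}{d(d+2)}\,e\cdot Be .$$
Hence
$$M_g(e)=\frac{2S_d}{d+2}\,t\;e\cdot Be+O(t^2).$$
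For each $t$, Proposition 4 gives an even core whose Hessian is within $t^2$ of $M_g$. Its free energy is even, so $\nabla F(0)=0$. Letting $t\to0$ proves (b). ∎

### 5.4 Summary of the stability results

| Cell | Exterior | Core, with $\mu(K)\ne0$ | Result |
|---|---|---|---|
| convex | $\gamma=0$ | any | $\Delta F>0$ |
| non-convex | $\gamma=0$ | suitably chosen | $\Delta F<0$ at some position |
| any | $\gamma=1$ | any | $\Delta F>0$ |
| ball | $0\le\gamma\le1$ | any | $\Delta F>0$ |
| ball | $0\le\gamma\le1$ | ball, radial charge | the centre is the only equilibrium |
| ball | $\gamma>1$ | ball, radial charge | the centre is locally stable; other equilibria can occur |
| ball | $\gamma=0$ | ball, suitable pattern | the centre is a saddle |

*Table 1: Behaviour of the free energy under translations of the core.*

## 6 Discussion and concluding remarks

The concentric position assumed in [1] is selected by the model itself. This holds for all charges and salt contents, as long as the exterior is no more polarizable than the solvent, as for a lipid or oil environment. By (10), the restoring force at the centre is due to the failure of local electroneutrality at the membrane, measured by $J_\lambda-I_\lambda$.

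The sign of the effect does not depend on screening, but its size does. By (12), the charge imbalance at the membrane decays exponentially with the width of the gap, measured in Debye lengths $\kappa_1^{-1}$. One should therefore expect appreciable centring only in very small compartments or at low salt.

All our statements concern translations at fixed orientation, in mean-field theory. We have not treated charged membranes, non-spherical cells with $0<\gamma<1$, or the number of equilibria in a non-spherical cell. We also do not know whether the examples of Theorem 3 can be realized with a surface charge of one sign.

## 7 Appendices

### 7.1 The boundary form on the sphere

The form $\mathcal R_\gamma$ is continuous on $C^\infty(\Sigma)$ and invariant under $O(d)$. Spherical harmonics of different degrees are therefore orthogonal for it, and it vanishes on constants.

Let $Y$ be a homogeneous harmonic polynomial of degree $l\ge1$ with $\langle Y,Y\rangle=1$, and put $L=l+d-2$. Then $\Lambda Y=LY$, $\Delta_\Sigma Y=-lLY$ and $H=d-1=L+1-l$. Thus
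$$\mathcal B(Y,-\gamma LY)=lL+(L+1-l)\gamma^2L^2+2\gamma lL^2 .$$
The components of $w=\nabla Y-(l+\gamma L)Yx$ are polynomials of degree at most $l+1$. On their restrictions to $\Sigma$ we have $\Lambda\le L+1$, so
$$\sum_i\langle w_i,\Lambda w_i\rangle\le(L+1)\int_\Sigma|w|^2=(L+1)(lL+\gamma^2L^2).$$
Substituting in (8) and factoring gives
$$\mathcal R_\gamma(Y)\ge(1-\gamma)\big[\,lL(1+\gamma L)+\gamma^2L^2(L+1)\,\big].$$
For $0\le\gamma\le1$, this is at least $(1-\gamma)\,lL=(1-\gamma)\int_\Sigma|\nabla_\Sigma Y|^2$. Summing over the degrees proves the claim of section 3.2.3.

### 7.2 The limit of weak charge

Take $\varepsilon=1$, one species of valence $1$ and amount $m$, and the fixed density $-m\mathbf 1_K/|K|$. We work in the frame of the cell. Write $D=\Omega\setminus(K+y)$, denote by $[\cdot]_A$ the average over a set $A$, and put $\mathcal D(\phi)=\int_\Omega|\nabla\phi|^2+\gamma\langle\phi,\Lambda\phi\rangle$. Minimizing (3) in $\beta$ gives
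$$F(y)=m\ln\frac m{|D|}-m+\max_\phi\Big(-\tfrac12\mathcal D(\phi)-m\ln[e^{-\phi}]_D-m[\phi]_{K+y}\Big).\tag{13}$$
Let
$$f=\frac{\mathbf 1_D}{|D|}-\frac{\mathbf 1_{K+y}}{|K|}=\frac1{1-a^d}\Big(\frac{\mathbf 1_\Omega}{|\Omega|}-\frac{\mathbf 1_{K+y}}{|K|}\Big),\qquad W(y)=\max_\phi\Big(\int f\phi-\tfrac12\mathcal D(\phi)\Big).$$
The last maximum is attained at a bounded function $\phi_0$. By Jensen's inequality, the maximum in (13) is at most $m^2W(y)$. The choice $\phi=m\phi_0$ shows that it is at least $m^2W(y)-O(m^3)$. Hence
$$F(y)-F(0)=m^2\big(W(y)-W(0)\big)+O(m^3).$$

The quantity $W$ is the electrostatic energy of $f$ in a dielectric ball. Its kernel is the Newtonian kernel plus Kirkwood's reaction kernel [13],
$$\sum_{l\ge1}\frac{(1-\gamma)L}{(l+L)(l+\gamma L)}\,|x|^l|x'|^l\,\mathcal Z_l\Big(\frac x{|x|},\frac{x'}{|x'|}\Big),\qquad L=l+d-2 .$$
Here $\mathcal Z_l$ is the reproducing kernel of the spherical harmonics of degree $l$. On the diagonal it equals $d_l/S_d$, where $d_l\ge2$ is their dimension. The coefficients come from imposing the boundary condition (2) on $r^{-L}+Cr^l$.

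The reaction kernel is harmonic in each variable and has zero average over concentric spheres. The Newtonian potential of $\mathbf 1_\Omega/|\Omega|$ in $\Omega$ is a constant minus $|x|^2/(2S_d)$. The mean value property therefore gives
$$W(y)-W(0)=\frac{1}{2S_d(1-a^d)^2}\Big[h^2+(1-\gamma)\sum_{l\ge1}\frac{L\,d_l}{(l+L)(l+\gamma L)}\,h^{2l}\Big].$$

The bracket does not depend on $a$, and the coefficients of the series are at least $1/(l+\gamma L)$. For $\gamma>1$, the bracket thus tends to $-\infty$ as $h\to1$. Choose $h$ making it negative, then $a<1-h$, and finally $m$ small. Then $F(h)<F(0)$.

### 7.3 Construction of the striped cores

We prove Proposition 4. Let $t$ be the distance to $\Sigma$. For small $\delta\in(0,1)$, take $K=\{x\in\Omega:t\ge\delta\}$. Then $D$ is a shell, and $s=\delta-t$ is the distance to $\Sigma_0$. Functions on $\Sigma$ or $\Sigma_0$ are extended to be constant along normals.

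Constants $C$ depend only on $\Omega$ and $g$. Constants $C_\delta$ may also depend on $\delta$ and on the choices made in Step 3, but not on the frequency $p$.

**Step 1: correcting an approximate solution.** Let $\tilde u\in C^\infty(\overline D)$ satisfy $\partial_\nu\tilde u=0$ on $\Sigma$ and $|\Delta\tilde u+e^{-\tilde u}|\le f(s)$, with $f$ continuous. We claim that the problem
$$\Delta u+e^{-u}=0\ \text{ in }D,\qquad\partial_\nu u=0\ \text{ on }\Sigma,\qquad u=\tilde u\ \text{ on }\Sigma_0$$
has a unique smooth solution, and that
$$|u-\tilde u|\le C\int_0^\delta sf(s)\,ds .\tag{14}$$

Take $C_0\ge\sup|\Delta s|$, independent of $\delta$. Define $G$ by $G(0)=0$ and $G'(s)=\int_s^\delta e^{C_0(\tau-s)}f(\tau)\,d\tau$. Then $\Delta(G(s))\le-f(s)$ and $G'(\delta)=0$. Since $e^{-u}$ decreases in $u$, the functions $\tilde u+G(s)$ and $\tilde u-G(s)$ are a supersolution and a subsolution. This gives existence and (14). Uniqueness follows from the same monotonicity.

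**Step 2: a solution close to $g$.** Apply Step 1 to
$$\tilde u=g-\tfrac12t^2(\Delta_\Sigma g+e^{-g}).$$
Its residual is smooth in a fixed collar and vanishes on $\Sigma$, so we may take $f=C\delta$. The solution $u_\delta$ satisfies $|u_\delta-\tilde u|\le C\delta^3$. Schauder estimates for the difference, rescaled to half-balls of radius $\delta/2$ centred on $\Sigma$, give
$$\|u_\delta-g\|_{C^2(\Sigma)}\le C\delta .$$

**Step 3: adding stripes.** Fix a Morse function $\theta$ on $\Sigma_0$ and put $\omega=|\nabla_{\Sigma_0}\theta|$. Let $\Gamma$ be the complement in $\Sigma_0$ of small open discs around the critical points of $\theta$. Traces of $H^1(D)$ functions belong to $L^r(\Sigma_0)$ for some $r>2$. By Hölder's inequality, we can therefore take the discs so small that
$$\int_{\Sigma_0\setminus\Gamma}\varphi^2\le\frac\delta4\Big(\int_D|\nabla\varphi|^2+\int_{\Sigma_0}\varphi^2\Big)\qquad\text{for all }\varphi\in H^1(D).\tag{15}$$

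Choose a smooth $\chi:\overline D\to[0,1]$, equal to $1$ near $\Gamma$ and supported where $s\le\delta/2$ and $\omega\ge2\omega_0$, for some $\omega_0>0$. For large $p$, set
$$V=\chi\,e^{-p\omega s}\cos(p\theta),\qquad A=\tfrac32\ln p,\qquad\tilde u=u_\delta-AV .$$
We have $V=\operatorname{Re}(\chi e^{p\Theta})$ with $\Theta=i\theta-\omega s$, and $\nabla\Theta\cdot\nabla\Theta$ vanishes at $s=0$. Thus
$$|\Delta V|\le C_\delta\,p\,(1+ps)\,e^{-2\omega_0ps}.$$
Also $|e^{AV}-1|\le e^A|V|$, because $|V|\le1$. The residual of $\tilde u$, which equals $-A\Delta V+e^{-u_\delta}(e^{AV}-1)$, is therefore bounded in absolute value by $C_\delta p^{3/2}e^{-\omega_0ps}$. Step 1 gives an exact solution $u$ with
$$|u-u_\delta+AV|\le C_\delta\,p^{-1/2}.\tag{16}$$

Since $V=0$ for $s\ge\delta/2$, elliptic estimates show that $u\to u_\delta$ in $C^2$ near $\Sigma$. Hence $\|u-g\|_{C^2(\Sigma)}\le C\delta$ for large $p$.

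We give the core the surface density $-\partial_su$, and the ions the amount $\int_De^{-u}$. Condition (1) holds by Gauss's theorem. Then $u$ is the steady state of this system, with concentration $c=e^{-u}$.

**Step 4: the stripes hold the potential.** For $\Psi=(\psi,\beta)$, put $\varphi=\psi-\beta$. Then
$$Q(\Psi)=\int_D\big(|\nabla\varphi|^2+c\varphi^2\big),\qquad\ell_e(\Psi)=\int_\Sigma(e\cdot\nu)\big(\nabla_\Sigma u\cdot\nabla_\Sigma\varphi-c\varphi\big).$$

Each point of $\Gamma$ lies within $C_\delta/p$ of a point of $\Sigma_0$ where $V=1$, and $|\nabla V|\le C_\delta p$. We can thus cover $\Gamma$ by the bases of normal-coordinate cubes $\mathcal C\subset D$, of side comparable to $1/p$ and with bounded overlap, such that $V\ge8/9$ on a subset $\mathcal C'$ filling a fixed fraction of $\mathcal C$. By (16), $c\ge p^{4/3}/C_\delta$ on $\mathcal C'$. The rescaled trace and Poincaré inequalities give
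$$\int_{\text{base of }\mathcal C}\varphi^2\le C_\delta\Big(\frac1p\int_{\mathcal C}|\nabla\varphi|^2+p\int_{\mathcal C'}\varphi^2\Big)\le C_\delta\,p^{-1/3}\int_{\mathcal C}\big(|\nabla\varphi|^2+c\varphi^2\big).$$
Summing over the cubes and using (15), we obtain $\int_{\Sigma_0}\varphi^2\le\delta\,Q(\Psi)$ for all $\Psi$, once $p$ is large. Integration along the normals then gives
$$\int_\Sigma\varphi^2\le C\int_{\Sigma_0}\varphi^2+C\delta\int_D|\nabla\varphi|^2\le C\delta\,Q(\Psi).$$

**Step 5: conclusion.** Let $|e|=1$. We integrate by parts on $\Sigma$ and use the $C^2(\Sigma)$ bound on $u$ to get
$$|\ell_e(\Psi)|\le C\|\varphi\|_{L^2(\Sigma)}\le C\sqrt{\delta\,Q(\Psi)}.$$
Taking $\Psi=U_e$ gives $Q(U_e)\le C\delta$. By Lemma 1,
$$\partial_e^2F(0)=M_{u|_\Sigma}(e)+Q(U_e)=M_g(e)+O(\delta).$$
We let $\delta\to0$, choosing $p$ large enough for each $\delta$.

If $\Omega$ is the unit ball and $g$ is even, take $\theta=x_1$ on $\Sigma_0$, and choose $\Gamma$ and $\chi$ symmetric under $x\mapsto-x$. Then $V$ is even. By uniqueness in Step 1, so are $u_\delta$, $u$ and the surface density. ∎
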